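\documentclass[12pt]{amsart}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem*{thmA}{Theorem A}
\newtheorem*{thmB}{Theorem B}
\newtheorem*{thmC}{Theorem C}
\newtheorem*{thmD}{Theorem D}
\newtheorem*{thmE}{Theorem E}
\newtheorem*{thmF}{Theorem F}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\mA}{\mathcal{A}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\gl}{\mathfrak{gl}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Hess}{Hess}
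\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Nahm's Equations at the Edge of Stability of the Deep Linear Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Pfaff and Uhlenbeck relate the infinitely deep linear network to two-dimensional Yang--Mills theory, where regularized training drives the curvature to zero. We show that a finite step size leads to four-dimensional gauge theory, with the gradient supplying the missing fields. For any smooth loss, every two-cycle of gradient descent with weight decay solves the ADHM instanton equations exactly. In the continuum model it solves Nahm's equations.

We then take a loss with a nondegenerate minimum at an invertible matrix, a step size at which some factorization of that matrix is strictly stable, and a starting point from which plain gradient descent reaches a stable factorization. In the limit of small weight decay, with smaller but nonzero noise, training selects a single gauge orbit. Now let the depth $N$ go to infinity, with step size $\eps/N$ for $\eps$ below the continuum stability limit, and with positive determinant if the weights are real. The orbit converges to a solution of Nahm's equations with finitely many Higgs fields, and of the classical equations if the top Hessian eigenvalue is simple. Every classical solution on $[0,1]$ with nonzero curvature arises from a least squares problem in this way.
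\end{abstract}

\maketitle

\section{Introduction}\label{s1}

In November 2026 Pfaff and Uhlenbeck \cite{PU} proposed a gauge theory for the Deep Linear Network (DLN) of infinite depth. A DLN of depth $N$ is a list $W=(W_1,\dots,W_N)$ of real or complex $n\times n$ matrices, trained by lowering a loss $F(W)=f(W_N\cdots W_1)$. If $W_p=I+\frac1N a(\frac pN)$, the weights turn into a connection $a$ on $[0,1]$ as $N\to\infty$. The moment map $\Omega$, multiplied by $N^2$, turns into $\omega$, where
$$\Omega_p(W)=W_{p+1}^*W_{p+1}-W_pW_p^*,\qquad \omega(a)=(a+a^*)'+[a^*,a].$$
Up to a constant, $\omega$ is the curvature of a two-dimensional Yang--Mills field that is independent of one coordinate. Gradient flow conserves the moment map, and regularization sends it to zero \cite{ACH,LM,PU}. In this picture a trained network is \emph{balanced} ($\Omega=0$), and its limit is \emph{flat} ($\omega=0$).

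Real training takes finite steps. The step size $\eta$ is commonly so large that the top eigenvalue of the Hessian sits at $2/\eta$ and the iterates oscillate. This regime is called the edge of stability \cite{C21}. We ask which network such training produces, and whether gauge theory still describes it.

The answer is given by the following equations, at finite and at infinite depth:
\begin{align}
W_{p+1}^*B^j_{p+1}-B^j_pW_p^*&=0, & \Omega(W)&=\sum_{j=1}^r\Omega(B^j),\label{adhm}\\
(b^j)'+[a^*,b^j]&=0, & \omega(a)&=\sum_{j=1}^r[(b^j)^*,b^j].\label{nahm}
\end{align}
We call the $B^j$ and $b^j$ \emph{Higgs fields}. (In \cite{PU} that name refers to the Hermitian part of $a$.) They record the oscillating gradient, and the equations on the left are backpropagation. The case $r=0$ is the theory of \cite{PU}. For $r=1$, the equations \eqref{adhm} are ADHM equations for instantons on $\RR^4$, and \eqref{nahm} are Nahm's equations, the anti-self-dual Yang--Mills equations for fields on $\RR^4$ that depend on one coordinate. For $r>1$ we have a generalization of these systems, for which we claim no four-dimensional meaning.

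The paper is arranged as follows. Section \ref{s2} proves an identity that involves no approximation.

\begin{thmA}[Theorems \ref{cycle} and \ref{cyclecont}, Proposition \ref{instanton}]
Let $f$ be any smooth loss, $0<\delta<1$, and $\kappa^2=\delta/(2-\delta)$. If $W\pm\kappa B$ is a two-cycle of gradient descent with weight decay,
$$W\mapsto(1-\delta)W-\eta\nabla F(W),$$
then $(W,B)$ solves \eqref{adhm} with $r=1$. If the $W_p$ are invertible, it is the ADHM datum of a smooth $SU(2n)$ instanton of charge $n(N-1)$. A two-cycle $a\pm\kappa b$ of the corresponding scheme \eqref{euler} on connections solves Nahm's equations.
\end{thmA}

In the rest of the paper we find out which solutions training selects. We assume:
\begin{itemize}
\item[(M)] $f$ is smooth and has a local minimum at an invertible matrix $Y$, with positive definite Hessian $Q$.
\end{itemize}
A factorization $W$ of $Y$ is \emph{stable} if all eigenvalues of $\Hess F(W)$ are at most $2/\eta$. The step size is \emph{admissible} if they are all less than $2/\eta$ for some factorization. An \emph{edge solution} is a stable factorization which solves \eqref{adhm} with Higgs fields in the kernel of $\eta\Hess F(W)-2$. We use the same words for connections, with step size $\eps$ and equations \eqref{nahm}. Section \ref{s3} treats finite $N$.

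\begin{thmB}[Theorem \ref{finite}]
Assume (M) and let $\eta$ be admissible. The edge solutions form exactly one orbit $\mO_N(\eta)$ of the unitary gauge group. They are the stable factorizations of least norm.
\end{thmB}

Section \ref{s4} takes the continuum limit and describes the solutions that occur.

\begin{thmC}[Theorem \ref{limit}]
Assume (M), with $\det Y>0$ if the weights are real, and let $\eps$ be admissible. There is a smooth edge solution $a$, unique up to unitary gauge. If $N\eta_N\to\eps$, then suitable representatives of $\mO_N(\eta_N)$ satisfy
$$W_p=I+\tfrac1N a(\tfrac pN)+o(\tfrac1N)\quad\text{uniformly in }p.$$
If the top eigenvalue of $\Hess F(a)$ is simple, one Higgs field suffices, and the limit solves the classical Nahm equations.
\end{thmC}

\begin{thmD}[Theorem \ref{universal}]
Every solution of Nahm's equations on $[0,1]$ with $\omega\not\equiv0$ is the edge solution of a least squares loss at an admissible step size.
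\end{thmD}

\begin{thmE}[Theorem \ref{regression} abbreviated]
Consider linear regression with input covariance $\Sigma>0$ and a target $Y$ as in Theorem C. Then $\eps$ is admissible exactly when $\eps\,\lambda_{\max}(Y\Sigma Y^*)<2$. For $n\geq2$ and generic $(Y,\Sigma)$, there is an interval of admissible $\eps$ on which the edge solution is not flat. A network that whitens two inputs gives the Euler top.
\end{thmE}

Section \ref{s5} proves that training does reach these solutions.

\begin{thmF}[Theorem \ref{training} abbreviated]
Assume (M), fix $N$ and an admissible $\eta$, and start at a point from which plain gradient descent converges to a stable factorization of $Y$. Add weight decay $\delta$ and independent uniform noise of size $\sigma$, where $\sigma/\delta\to0$ and $\delta\log\sigma\to0$ as $\delta\to0$. For each fixed $t\geq1$, with probability tending to one, the network after $\lceil t/\delta\rceil$ steps is within $Ce^{-ct}$ of $\mO_N(\eta)$. To the same accuracy, the gradients computed during training serve as its Higgs fields.
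\end{thmF}

Several earlier works come close to parts of this. Lindsey and Menon \cite{LM} obtain balancedness from the Kempf--Ness theorem. Kotwal and Menon \cite[Remark 1.3]{KM} compare the equation $\Omega=0$ with the ADHM construction. Theorem A supplies the second set of matrices and the complex equation, which make that comparison exact. The effect of weight decay and finite steps on conservation laws is studied in \cite{K21}, and Ziyin, Wang, Li and Wu \cite{Z} derive balance conditions for gradient noise. The convex functional in Sections \ref{s3} and \ref{s4} is a version of the one Donaldson \cite{Db} used to solve Nahm's equations.

For matrix factorization, Ghosh et al.\ \cite{G} find that large steps make the network balanced; see also \cite{MM}. That is the case $\Sigma=I$, where our interval is empty. For other data there can be step sizes at which the balanced minima are unstable and others are stable \cite{MS}, and the resulting competition between norm and sharpness is studied in \cite{Ma}. The idea that gradient descent follows a gradient flow constrained to the stable set is due to Damian, Nichani and Lee \cite{DNL} and Cohen et al.\ \cite{C25}. Berthier \cite{Be} derives it near a manifold of minima by the method of multiple scales, and Triggiano \cite{T} proves averaging theorems for it. Section \ref{s5} contains a proof of the version we need. Our contribution is the identification of the end state with a solution of \eqref{adhm} or \eqref{nahm}, together with its uniqueness, its continuum limit and the converse in Theorem D.

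We end with some comments. The norm $|W|^2$ diverges with the depth, as noted in \cite{PU}, but the divergent part is constant on each group orbit. What is left gives the estimates behind Theorem C. Also, the layers of a balanced network all have the same singular values. With one Higgs field, the object which is independent of depth in the limit is an algebraic curve (Proposition \ref{lax}). As for the scope of the results, we let $\delta\to0$ first, then $t\to\infty$, then $N\to\infty$, and we do not prove that these limits commute. We prove that exact two-cycles exist near edge solutions with a simple top eigenvalue (Proposition \ref{exist}), but not that they attract. Singular $Y$ is not treated.

\section{The two-cycles of gradient descent and self-duality}\label{s2}

Let $\FF$ be $\RR$ or $\CC$, and let $\gl$ be the space of $n\times n$ matrices over $\FF$, with $\la A,B\ra=\operatorname{Re}\Tr AB^*$. Over $\RR$, unitary means orthogonal and Hermitian means symmetric. We sum this inner product over the layers on $\mW=\gl^N$, $N\geq2$, and integrate it on $\mA=H^1([0,1],\gl)$. Gradients, Hessians and adjoints $\dagger$ refer to these inner products. We write $X^{-*}=(X^*)^{-1}$.

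At finite depth $X(W)=W_N\cdots W_1$. The gauge group acts by $W_p\mapsto G_pW_pG_{p-1}^{-1}$, where $G_0=G_N=I$, and $\mU$ is its unitary subgroup. At infinite depth $X'=aX$, $X(0)=I$, and $F(a)=f(X(1))$. Gauge transformations are invertible $g\in H^2$ with $g(0)=g(1)=I$. They act by $X\mapsto gX$, that is, by $g\cdot a=g'g^{-1}+gag^{-1}$, and the unitary ones form $\mU^\infty$. We write $a=h+u$ with $h$ Hermitian and $u$ skew-Hermitian, so that $\omega=2(h'-[u,h])$.

Let $J$ be the derivative of $X(W)$, or of $X(1)$ as a function of $a$. For $E\in\gl$,
\begin{equation}\label{adjoint}
(J_W^\dagger E)_p=(W_N\cdots W_{p+1})^*E\,(W_{p-1}\cdots W_1)^*,\qquad
(J_a^\dagger E)(x)=X(x)^{-*}X(1)^*EX(x)^*.
\end{equation}
In both cases $\nabla F=J^\dagger\nabla f$. Set
$$m(W,B)_p=W_{p+1}^*B_{p+1}-B_pW_p^*\quad(1\leq p<N),\qquad m(a,b)=b'+[a^*,b].$$
Then $m(B,W)=m(W,B)^*$, $m(W,W)=\Omega(W)$, and $m(a,a+a^*)=\omega(a)$.

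\begin{lem}\label{backprop}
We have $m(W,J_W^\dagger E)=0$ and $m(a,J_a^\dagger E)=0$. Every solution of $m(a,b)=0$ has the form $J_a^\dagger E$.
\end{lem}

\begin{proof}
Both terms of $m(W,J_W^\dagger E)_p$ equal $(W_N\cdots W_{p+1})^*E(W_p\cdots W_1)^*$. The second identity follows from $(X^*)'=X^*a^*$ and $(X^{-*})'=-a^*X^{-*}$. A solution of $m(a,b)=0$ is determined by $b(1)$, and $(J_a^\dagger E)(1)=EX(1)^*$ is arbitrary.
\end{proof}

\begin{thm}\label{cycle}
Let $f$ be smooth, $0<\delta<1$, and $\kappa^2=\delta/(2-\delta)$. If the map $W\mapsto(1-\delta)W-\eta\nabla F(W)$ exchanges $W+\kappa B$ and $W-\kappa B$, then
$$m(W,B)=0,\qquad\Omega(W)=\Omega(B).$$
\end{thm}

\begin{proof}
The hypothesis says that
\begin{equation}\label{cyceq}
\eta\nabla F(W\pm\kappa B)=-\delta W\pm(2-\delta)\kappa B.
\end{equation}
Apply $m(W\pm\kappa B,\cdot)$. By Lemma \ref{backprop},
$$0=\delta\big(\Omega(B)-\Omega(W)\big)\pm\kappa\big((2-\delta)\,m(W,B)-\delta\, m(W,B)^*\big).$$
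This holds for both signs, so both brackets vanish. Taking norms in the second one gives $m(W,B)=0$, since $\delta\neq1$.
\end{proof}

These are the equations of Kronheimer and Nakajima \cite{KN} for a chain of $N-1$ vertices. To produce an instanton we recall the ADHM theorem \cite{ADHM,Da}. Let $V$ be a Hermitian space of dimension $k$. Let $\alpha_1,\alpha_2\colon V\to V$, $\mathsf i\colon\CC^l\to V$ and $\mathsf j\colon V\to\CC^l$ satisfy
$$[\alpha_1,\alpha_2]+\mathsf{ij}=0,\qquad[\alpha_1,\alpha_1^*]+[\alpha_2,\alpha_2^*]+\mathsf{ii}^*-\mathsf j^*\mathsf j=0.$$
Suppose that, among subspaces invariant under $\alpha_1$ and $\alpha_2$, only $V$ contains the image of $\mathsf i$ and only $0$ lies in the kernel of $\mathsf j$. Then these data define a smooth anti-self-dual $SU(l)$ connection on $\RR^4$ of finite action and charge $k$.

\begin{prop}\label{instanton}
A solution of \eqref{adhm} with $r=1$ and invertible $W_p$ gives such data, with $l=2n$ and $k=n(N-1)$.
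\end{prop}

\begin{proof}
Let $V=V_1\oplus\dots\oplus V_{N-1}$ with $V_p=\CC^n$. For $2\leq p\leq N-1$, let $\alpha_1$ have the block $W_p\colon V_{p-1}\to V_p$, and let $\alpha_2$ have the block $B_p^*\colon V_p\to V_{p-1}$. All other blocks are zero. Let $\mathsf i(z_0,z_N)$ be the sum of $W_1z_0\in V_1$ and $B_N^*z_N\in V_{N-1}$, and let $\mathsf jv=(B_1^*v_1,-W_Nv_{N-1})$. The two ADHM expressions are block diagonal, with blocks $-m(W,B)_p^*$ and $\Omega_p(B)-\Omega_p(W)$.

The vectors $\alpha_1^s\,\mathsf i(z_0,0)$, $s\geq0$, span $V$. If $\mathsf j\alpha_1^sv=0$ for all $s\geq 0$, then $W_N\cdots W_{p+1}v_p=0$ for all $p$, so $v=0$.
\end{proof}

At infinite depth we use the scheme
\begin{equation}\label{euler}
a\mapsto a-\eps\nabla F(a)-\delta\rho(a),
\end{equation}
where $\rho$ is any vector field on $\mA$ with $m(a,\rho(a))=\omega(a)$. One choice is $\rho=a+a^*$, the gradient of $\|h\|^2$. Another comes from the linear geometric flow $\frac{\mathrm da}{\mathrm ds}=2(v-a)$ of \cite[Theorem E]{PU}. There $m(a,v+a^*)=0$, so we may take $\rho=a-v$. With this choice and $\delta=2\nu\eps$, \eqref{euler} is Euler's method for their regularized training flow $\frac{\mathrm da}{\mathrm ds}=-\nabla F+2\nu(v-a)$.

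\begin{thm}\label{cyclecont}
Let $f$, $\delta$ and $\kappa$ be as in Theorem \ref{cycle}. If \eqref{euler} exchanges $a+\kappa b$ and $a-\kappa b$, then $m(a,b)=0$ and $\omega(a)=[b^*,b]$.
\end{thm}

\begin{proof}
With $a_\pm=a\pm\kappa b$ we have $\pm2\kappa b=\eps\nabla F(a_\pm)+\delta\rho(a_\pm)$. Applying $m(a_\pm,\cdot)$ gives $\pm2\kappa\, m(a_\pm,b)=\delta\omega(a_\pm)$. With $m=m(a,b)$, this reads
$$\pm2\kappa m+2\kappa^2[b^*,b]=\delta\big(\omega(a)\pm\kappa(m+m^*)+\kappa^2[b^*,b]\big).$$
The terms with a sign give $(2-\delta)m=\delta m^*$, so $m=0$. The others give $\omega(a)=[b^*,b]$.
\end{proof}

The next statement is standard \cite{N,H}. We include it to fix the dictionary.

\begin{prop}\label{lax}
Define skew-Hermitian matrices by $T_0=-u$, $iT_1=h$ and $T_2+iT_3=b^*$. Then \eqref{nahm} with $r=1$ is equivalent to Nahm's equations
$$T_1'+[T_0,T_1]=[T_2,T_3],\quad T_2'+[T_0,T_2]=[T_3,T_1],\quad T_3'+[T_0,T_3]=[T_1,T_2].$$
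For a solution, the polynomial $\det(\lambda-b^*-2\zeta h+\zeta^2b)$ in $(\lambda,\zeta)$ does not depend on $x$.
\end{prop}

\begin{proof}
Write $\nabla_x=\frac{\mathrm d}{\mathrm dx}-[u,\cdot]$. The equations \eqref{nahm} become $\nabla_xb^*=[h,b^*]$ and $2\nabla_xh=[b^*,b]$. Since $[b^*,b]=2i[T_2,T_3]$, the second is the equation for $T_1$. The skew-Hermitian and Hermitian parts of the first are the equations for $T_2$ and $T_3$. Finally, $L=b^*+2\zeta h-\zeta^2b$ satisfies $\nabla_xL=[h-\zeta b,L]$.
\end{proof}

\section{The stable part of a group orbit}\label{s3}

From now on we assume (M). The set $\mW_Y=\{W\mid X(W)=Y\}$ is a closed submanifold of $\mW$. It is one gauge orbit, since $G_p=(V_p\cdots V_1)(W_p\cdots W_1)^{-1}$ takes $W$ to $V$. On $\mW_Y$ we have $\nabla F=0$ and $\Hess F=J^\dagger QJ$. The kernel of the Hessian is the tangent space. Let $S(W)$ be its largest eigenvalue. Both $S$ and the norm are $\mU$-invariant.

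\begin{df}\label{edge}
A point $W\in\mW_Y$ is \emph{stable} if $\eta S(W)\leq2$, and \emph{strictly stable} if $\eta S(W)<2$. The step size $\eta>0$ is \emph{admissible} if there is a strictly stable point. An \emph{edge solution} is a stable point for which there are $B^1,\dots,B^r\in\ker(\eta\Hess F(W)-2)$, $r\geq0$, satisfying \eqref{adhm}.
\end{df}

Such $B^j$ lie in the image of $J^\dagger$, so the first equation of \eqref{adhm} is automatic. The sum $\sum\Omega(B^j)$ depends only on the real symmetric tensor $\sum B^j\otimes B^j$. Diagonalizing it, we may take $r\leq2n^2$. We call an eigenvalue \emph{simple} if its eigenspace lies in one $\FF$-line. If the top eigenvalue is simple we may take $r\leq1$, since $\Omega(\zeta B)=|\zeta|^2\Omega(B)$ for $\zeta\in\FF$.

For Hermitian $A=(A_1,\dots,A_{N-1})$, with $A_0=A_N=0$, define a self-adjoint operator on $\mW$ by $(D_AV)_p=A_pV_p-V_pA_{p-1}$. Then $e^{\tau D_A}$ is the action of the gauge transformation $e^{\tau A}$. We call $W(\tau)=e^{\tau D_A}W$ a \emph{ray}. By polar decomposition, each $V\in\mW_Y$ is $\mU$-equivalent to $W(1)$ for an $A$ depending continuously on $V$ and $W$. We call this the ray toward $V$. A direct computation, and differentiation of $X\circ e^{\tau D_A}=X$, give
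\begin{equation}\label{ray}
\la V,D_AV\ra=-\la A,\Omega(V)\ra,\qquad J_{W(\tau)}^\dagger=e^{-\tau D_A}J_W^\dagger.
\end{equation}

\begin{lem}\label{sharp}
Let $W\in\mW_Y$.
\begin{itemize}
\item[(a)] $S(W)=\max_{E\neq0}|J^\dagger E|^2/\la E,Q^{-1}E\ra$. If $\Hess F(W)B=\lambda B$ with $\lambda>0$, then $B=J^\dagger E$, where $QJJ^\dagger E=\lambda E$ and $|B|^2=\lambda\la E,Q^{-1}E\ra$.
\item[(b)] $S$ is convex along rays.
\item[(c)] Let $\gamma$ be a smooth curve in $\mW_Y$ with $\gamma(0)=W$. If $D^3F(W)[e,e,\gamma'(0)]<0$ for every unit top eigenvector $e$, then $S(\gamma(\tau))\leq S(W)-c\tau$ for some $c>0$ and all small $\tau>0$.
\item[(d)] For a top eigenvector $e$, $D^3F(W)[e,e,D_AW]=2S(W)\la A,\Omega(e)\ra$.
\end{itemize}
\end{lem}

\begin{proof}
(a) The operators $J^\dagger QJ$ and $Q^{1/2}JJ^\dagger Q^{1/2}$ have the same nonzero eigenvalues. For the second statement take $E=QJB/\lambda$.

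(b) By \eqref{ray}, $|J_{W(\tau)}^\dagger E|^2$ is a nonnegative combination of exponentials in $\tau$. So (a) exhibits $S$ as a maximum of convex functions.

(c) Let $e_\tau$ be a unit top eigenvector at $\gamma(\tau)$. Then
$$S(\gamma(\tau))\leq S(W)+\tau D^3F(W)[e_\tau,e_\tau,\gamma'(0)]+O(\tau^2),$$
and every limit point of $e_\tau$ as $\tau\to0$ is a unit top eigenvector at $W$.

(d) Differentiate $\Hess F(W(\tau))=e^{-\tau D_A}\Hess F(W)e^{-\tau D_A}$ and use \eqref{ray}.
\end{proof}

\begin{thm}\label{finite}
Assume (M) and let $\eta$ be admissible. The edge solutions form exactly one $\mU$-orbit $\mO_N(\eta)$, and they are the stable points of least norm. More precisely, if $W$ is an edge solution and $V\in\mW_Y$, then
\begin{equation}\label{key}
|W|^2+\Big(1-\frac{\eta S(V)}2\Big)\sum_j|B^j|^2\leq|V|^2,
\end{equation}
with strict inequality unless $V\in\mU W$. The orbit is balanced if and only if some balanced point of $\mW_Y$ is stable.
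\end{thm}

\begin{proof}
Let $W$ be an edge solution. Along the ray toward $V$, put
$$\Lambda(\tau)=|e^{\tau D_A}W|^2+\sum_j|e^{-\tau D_A}B^j|^2.$$
By \eqref{ray}, $\Lambda'(0)=-2\la A,\Omega(W)-\sum\Omega(B^j)\ra=0$. Also $\Lambda''\geq4|D_AW(\tau)|^2$. This is positive unless $A=0$, because the weights are invertible and $A_0=0$. So $\Lambda(0)\leq\Lambda(1)$, strictly unless $V\in\mU W$. Write $B^j=J^\dagger E^j$. By Lemma \ref{sharp}(a),
$$|e^{-D_A}B^j|^2=|J^\dagger_{W(1)}E^j|^2\leq S(V)\la E^j,Q^{-1}E^j\ra=\frac{\eta S(V)}2|B^j|^2.$$
This proves \eqref{key}. Taking $V$ stable shows that $\mU W$ is exactly the set of stable points of least norm.

For existence, let $W$ minimize the norm on the stable set, which is closed and nonempty. If $W$ is strictly stable, the norm is stationary along all rays. Then $\Omega(W)=0$, and we take $r=0$.

Suppose instead that $\eta S(W)=2$. Consider the compact set consisting of $-\Omega(W)$ and the $\Omega(e)$, for $e$ a unit top eigenvector. If its convex hull missed $0$, some Hermitian $A$ would pair negatively with all its elements. Along that ray both the norm and $S$ would decrease, by \eqref{ray} and Lemma \ref{sharp}(c),(d). This contradicts minimality. Hence
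$$t_0\Omega(W)=\sum_{j\geq1}t_j\Omega(e^j),\qquad t_j\geq0,\quad\sum_{j\geq0}t_j=1.$$
On the ray toward a strictly stable point, convexity gives $\la e,\Hess F(W(\tau))e\ra\leq S(W)-c\tau$ for $0\leq\tau\leq1$, with $c>0$. For this ray $\la A,\Omega(e)\ra<0$ for every unit top eigenvector. So $t_0\neq0$, and we take $B^j=(t_j/t_0)^{1/2}e^j$.

The last statement holds because a stable balanced point is an edge solution with $r=0$.
\end{proof}

We next connect this orbit with Theorem \ref{cycle}. The description of two-cycles as critical points follows Litman \cite{Li}.

\begin{prop}\label{exist}
Let $\eta$ be admissible and let $Q$ be $\FF$-linear. Suppose the points of $\mO_N(\eta)$ are unbalanced and have a simple top eigenvalue. Then for small $\delta$ there is a two-cycle $W\pm\kappa B$ as in Theorem \ref{cycle}, with $B\neq0$, whose midpoint approaches $\mO_N(\eta)$ as $\delta\to0$.
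\end{prop}

\begin{proof}
Put $H=\eta\Hess F$. The equations \eqref{cyceq} say that $(W,B)$ is critical for
$$\frac\eta2\big(F(W+\kappa B)+F(W-\kappa B)\big)+\frac\delta2\big(|W|^2-|B|^2\big)=\eta F(W)+\kappa^2\Psi(W,B)+O(\kappa^4),$$
where $\Psi=|W|^2+\frac12\la B,(H(W)-2)B\ra$. The Hessian of $F$ is invertible normal to $\mW_Y$. On compact sets the implicit function theorem therefore eliminates the normal component of $W$, which is $O(\kappa^2)$. It remains to find a critical point of a function on $\mW_Y\times\mW$ that equals $\Psi+O(\kappa^2)$ in $C^2$.

Fix $W^\circ\in\mO_N(\eta)$ with Higgs field $B^\circ\neq0$. Near the orbit write $W=Ge^{D_A}W^\circ$ with $G\in\mU$. Split $B=B^\parallel+B^\perp$ along the top eigenline of $H(W)$, and put $\mu=\frac12|B^\parallel|^2$. Then
$$\Psi=|e^{D_A}W^\circ|^2+\mu\big(\eta S(e^{D_A}W^\circ)-2\big)+\tfrac12\la B^\perp,(H-2)B^\perp\ra.$$
The last term is negative definite in $B^\perp$. By \eqref{adhm} and Lemma \ref{sharp}(d), the sum of the first two is critical at $A=0$, $\mu=\frac12|B^\circ|^2$. There its Hessian in $A$ is positive definite, its second derivative in $\mu$ is zero, and its mixed derivative is a nonzero multiple of $\Omega(W^\circ)\neq0$. So this critical point is nondegenerate.

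Thus $\Psi$ has a compact nondegenerate critical manifold, parametrized by $G$ and the phase of $B^\parallel$. A $C^2$-small perturbation of $\Psi$ has a critical point nearby: eliminate the normal variables again, and minimize over the manifold.
\end{proof}

\section{The continuum limit and Nahm's equations}\label{s4}

In this section $\det Y>0$ if $\FF=\RR$, so that $\mA_Y=\{a\in\mA\mid X(1)=Y\}$ is not empty. On $\mA_Y$ we again have $\Hess F=J^\dagger QJ$, and Lemma \ref{sharp}(a) holds with the same proof. We carry over Definition \ref{edge}, with $\eps$ in place of $\eta$ and \eqref{nahm} in place of \eqref{adhm}.

A ray is now $a_\tau=e^{\tau A}\cdot a$, where $A\in H^2$ is Hermitian and vanishes at both ends. Polar decomposition of $X_{\tilde a}X_a^{-1}$ shows that each $\tilde a\in\mA_Y$ is $\mU^\infty$-equivalent to $a_1$ for some ray. If $b=J_a^\dagger E$, then \eqref{adjoint} gives
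\begin{equation}\label{raycont}
J_{a_\tau}^\dagger E=e^{-\tau A}be^{\tau A},\qquad\frac{\mathrm d}{\mathrm d\tau}\Big|_{\tau=0}\|J_{a_\tau}^\dagger E\|^2=2\la A,[b^*,b]\ra.
\end{equation}

\begin{lem}\label{unique}
If $a=h+u$ is an edge solution and $\tilde a=\tilde h+\tilde u\in\mA_Y$ is stable, then $\|h\|<\|\tilde h\|$ unless $\tilde a\in\mU^\infty a$. In particular there is at most one orbit of edge solutions.
\end{lem}

\begin{proof}
Along the ray toward $\tilde a$ we have $\partial_\tau h=A'-[u,A]$ and $\partial_\tau u=[A,h]$. Integrating by parts,
\begin{align*}
\partial_\tau\|h\|^2&=2\la h,A'-[u,A]\ra=-\la\omega,A\ra,\\
\partial_\tau^2\|h\|^2&=2\|A'-[u,A]\|^2+2\|[A,h]\|^2.
\end{align*}
The second derivative is positive unless $A=0$, since $A(0)=0$. Thus, for $A\neq0$, the function $\Lambda(\tau)=\|h_\tau\|^2+\frac12\sum\|e^{-\tau A}b^je^{\tau A}\|^2$ is strictly convex. By \eqref{nahm} and \eqref{raycont}, $\Lambda'(0)=0$, so $\Lambda(0)<\Lambda(1)$. As in Theorem \ref{finite}, stability of $\tilde a$ gives $\|e^{-A}b^je^A\|\leq\|b^j\|$.
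\end{proof}

\begin{thm}\label{limit}
Assume (M), with $\det Y>0$ if $\FF=\RR$, and let $\eps$ be admissible. There is a smooth edge solution $a$, unique up to $\mU^\infty$, and it minimizes $\|h\|$ among stable connections. If $N\eta_N\to\eps$, then $\eta_N$ is admissible for large $N$, and there are $W^{(N)}\in\mO_N(\eta_N)$ with
$$\max_p\big|N(W^{(N)}_p-I)-a(p/N)\big|\to0.$$
Along a subsequence their rescaled Higgs fields $NB^j_p$, $1\leq j\leq2n^2$, converge uniformly to Higgs fields of $a$. If the top eigenvalue at $a$ is simple, one Higgs field suffices.
\end{thm}

\begin{proof}
Constants below do not depend on $N$. We use one consequence of \eqref{adjoint} twice. If the partial products $W_p\cdots W_1$ converge uniformly to the solution $X$ for a connection $a$, then
\begin{equation}\label{riemann}
\tfrac1NJ_WJ_W^\dagger\to J_aJ_a^\dagger,\qquad\text{and so}\qquad\tfrac1NS(W)\to S(a).
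\end{equation}
Indeed, the first expression is a Riemann sum for the second.

\emph{Step 1: Bounds.} Let $X^\circ$ be the solution for a strictly stable connection, and put $V_p=X^\circ(\frac pN)X^\circ(\frac{p-1}N)^{-1}=I+O(\frac1N)$. Then $V\in\mW_Y$. By \eqref{riemann} there is $\theta>0$ with $1-\eta_NS(V)/2\geq\theta$ for large $N$. In particular $\eta_N$ is admissible.

Let $\chi(t)=e^t-1-t\geq0$. Multiplicativity of the determinant gives, on $\mW_Y$,
\begin{equation}\label{renorm}
|W|^2=Nn+2\log|\det Y|+\sum_p\Tr\chi(\log W_p^*W_p).
\end{equation}
(Compare the expansions in the depth in \cite{Ja}.) For $V$ the last sum is $O(1/N)$. So for $W\in\mO_N(\eta_N)$, inequality \eqref{key} gives
$$\sum_p\Tr\chi(\log W_p^*W_p)+\theta\sum_{j,p}|B_p^j|^2\leq\frac CN.$$
All eigenvalues of $\log W_p^*W_p$ are therefore small, and $\sum_p|\log W_p^*W_p|^2\leq C/N$. By Cauchy--Schwarz, $\sum_p|\log W_p^*W_p|\leq C$. Hence all products of consecutive weights, and their inverses, are bounded. Since $B^j_p=W_{p+1}^*B^j_{p+1}W_p^{-*}$, the norms $|B_p^j|$ for different $p$ are comparable. Thus $|B_p^j|\leq C/N$.

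\emph{Step 2: Compactness.} By successive polar decompositions, choose unitary matrices $U_0=I,U_1,\dots,U_N$ such that $P_p=U_p^*W_pU_{p-1}$ is positive definite. Define $h_p$ and $\Phi_p^j$ by $P_p^2=I+\frac2Nh_p$ and $\Phi^j_p=NU_p^*B_p^jU_{p-1}$. The equations \eqref{adhm} become
$$P_{p+1}\Phi^j_{p+1}=\Phi^j_pP_p,\qquad2N(h_{p+1}-h_p)=\sum_j\big((\Phi^j_{p+1})^*\Phi^j_{p+1}-\Phi^j_p(\Phi^j_p)^*\big).$$
The $\Phi_p^j$ are bounded, so $h_{p+1}-h_p=O(1/N)$. By Step 1, $|\log P_p^2|\leq C/N$ for at least one $p$. Hence all $h_p$ are bounded, and
$$P_p=I+\tfrac1Nh_p+O(N^{-2}),\qquad N(\Phi^j_{p+1}-\Phi^j_p)=-[h_p,\Phi^j_p]+O(1/N).$$
By Arzel\`a--Ascoli, along a subsequence the $h_p$ and $\Phi^j_p$ converge uniformly to a solution of
$$(\phi^j)'=-[\hat h,\phi^j],\qquad2\hat h'=\sum_j[(\phi^j)^*,\phi^j].$$
This solution is smooth. We may also assume $U_N\to U$.

\emph{Step 3: The limit is an edge solution.} We have $Y=U_NP_N\cdots P_1$, so $\det U=1$ in the real case. Choose a smooth unitary path $g$ from $I$ to $U$. Put $a=g'g^{-1}+g\hat hg^{-1}$ and $b^j=g\phi^jg^{-1}$. These solve \eqref{nahm}.

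The path $g_N(x)=g(x)\exp(x\log U^*U_N)$ ends at $U_N$ and tends smoothly to $g$. Replace $W_p$ by $g_N(\frac pN)P_p\,g_N(\frac{p-1}N)^*$, which is a point of the same $\mU$-orbit, and transform the $B^j$ with it. Then $N(W_p-I)\to a$ and $NB^j_p\to b^j$ uniformly. So the partial products converge, $a\in\mA_Y$, and $a$ is stable by \eqref{riemann}.

Write $B^j=J_W^\dagger E^j$. The last layer of \eqref{adjoint} shows that $NE^j\to\hat E^j:=b^j(1)Y^{-*}$, and $b^j=J_a^\dagger\hat E^j$. The equation $\eta_NQJ_WJ_W^\dagger E^j=2E^j$ passes to the limit by \eqref{riemann}. It gives $\eps\Hess F(a)b^j=2b^j$. Thus $a$ is an edge solution.

\emph{Step 4: The whole sequence converges.} Lemma \ref{unique} gives uniqueness and minimality. The pair $(\hat h,U)$ is determined by the orbit of $a$, because a unitary path which starts at $I$ and takes one Hermitian connection to another is constant. So $(\hat h,U)$ is the same for all subsequences, and one path $g$ serves for all of them. The last statement follows as at finite depth.
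\end{proof}

\begin{rmk}\label{continuity}
The operator $J_aJ_a^\dagger$ is $\mU^\infty$-invariant, and its value at the edge solution is continuous in admissible $\eps$. Indeed, let $\eps_i\to\eps$. Choose $N_i\to\infty$ so that $\frac1{N_i}JJ^\dagger$ on $\mO_{N_i}(\eps_i/N_i)$ is within $1/i$ of its limit for $\eps_i$. Then apply the theorem with $\eta_{N_i}=\eps_i/N_i$.
\end{rmk}

Over $\CC$, Kronheimer \cite{Kr} identified the solutions of Nahm's equations on $[0,1]$, modulo $\mU^\infty$, with $T^*GL(n,\CC)$. The moduli space of flat connections in \cite{PU} is the part where $b=0$, which has half the dimension. The next theorem shows that edge solutions account for all solutions that are not flat.

\begin{thm}\label{universal}
Let $a,b\in\mA$ solve \eqref{nahm} with $r=1$, and suppose $\omega(a)\not\equiv0$. There is a loss $f(X)=\frac12\la X-Y,Q(X-Y)\ra$, with $Q$ positive definite and $\FF$-linear, for which $\eps=2$ is admissible and $a$ is an edge solution with Higgs field $b$. Its top eigenvalue is simple.
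\end{thm}

\begin{proof}
Put $Y=X_a(1)$. By Lemma \ref{backprop}, $b=J^\dagger E_0$ with $E_0\neq0$. Let $\Pi$ be the orthogonal projection of $\gl$ onto $(\FF E_0)^\perp$, and put $Q=(JJ^\dagger+\Pi)^{-1}$. Then
$$\la E,Q^{-1}E\ra=\|J^\dagger E\|^2+|\Pi E|^2.$$
So the quotient in Lemma \ref{sharp}(a) is at most $1$, with equality exactly on $\FF E_0$. Thus $S(a)=1$ is a simple eigenvalue, and $\Hess F(a)b=J^\dagger QJJ^\dagger E_0=b$.

Since $[b^*,b]\not\equiv0$, there is a ray with $\la A,[b^*,b]\ra<0$. By \eqref{raycont}, the quotient has negative $\tau$-derivative at each of its maximizers. By compactness of the unit sphere of $\gl$, $S(a_\tau)<1$ for small $\tau>0$. So $\eps=2$ is admissible.
\end{proof}

Curvature also appears for the most ordinary loss.

\begin{thm}\label{regression}
Let $f(X)=\frac12\Tr(X-Y)\Sigma(X-Y)^*$, with $\Sigma$ positive definite and $Y$ as in Theorem \ref{limit}. Let $\lambda$ be the top eigenvalue of $Y\Sigma Y^*$, and let $S_0$ be the value of $S$ on the flat connections in $\mA_Y$.
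\begin{itemize}
\item[(a)] The step size is admissible exactly when $\eps<2/\lambda$. The edge solution has $\omega\not\equiv0$ exactly when $2/S_0<\eps<2/\lambda$.
\item[(b)] This interval is empty if $\Sigma=I$. It is not empty if some top eigenvector of $Y\Sigma Y^*$ is not an eigenvector of $YY^*$.
\item[(c)] If the eigenvalue $S_0$ is simple, one Higgs field suffices near the lower end of the interval.
\item[(d)] Let $Y=\diag(e^{-\psi_0/2},e^{\psi_0/2})$ with $\psi_0>0$, and $\Sigma=Y^{-2}$. The interval is $4\psi_0/(e^{2\psi_0}-1)<\eps<2$. On all of it one Higgs field suffices, and the edge solution is
$$a=\frac{\psi'}2\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad b=\begin{pmatrix}0&\sqrt{\mu_-}\,e^{-\psi}\\\sqrt{\mu_+}\,e^{\psi}&0\end{pmatrix},\qquad\psi''=\mu_+e^{2\psi}-\mu_-e^{-2\psi},$$
with constants $\mu_\pm\geq0$, and $\psi(0)=\psi_0$, $\psi(1)=0$.
\end{itemize}
\end{thm}

\begin{proof}
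Put $Z(x)=X(x)Y^{-1}$ and replace $E$ by $EY^{-*}$ in Lemma \ref{sharp}(a). This gives
\begin{equation}\label{Sreg}
S(a)=\max_{E\neq0}\frac{\int_0^1|Z^{-*}EZ^*|^2\,\mathrm dx}{\Tr E(Y\Sigma Y^*)^{-1}E^*}.
\end{equation}
For a flat connection, $h$ is constant in the unitary frame where $u=0$. Hence $X^*X=(Y^*Y)^x$ and $Z^*Z=(YY^*)^{x-1}$. In particular $S_0$ is well defined.

(a) Let $v$ be a unit top eigenvector of $Y\Sigma Y^*$ and take $E=vv^*$. Then $|Z^{-*}EZ^*|=|Z^{-*}v|\,|Zv|\geq1$ by Cauchy--Schwarz, so $S\geq\lambda$. Conversely, choose $a^\circ\in\mA_Y$ supported inside $(0,1)$, and compress it to $\theta^{-1}a^\circ(x/\theta)$, extended by zero. Then $Z=I$ on $[\theta,1]$, while $Z^{\pm1}$ stays bounded. So $S\to\lambda$ as $\theta\to0$. By uniqueness, the edge solution is flat exactly when the flat connections are stable.

(b) If $\Sigma=I$, write $E$ in an eigenbasis of $YY^*$, with eigenvalues $\lambda_i$. Then \eqref{Sreg} gives $S_0=\max_{i,j}\int_0^1\lambda_i^{1-x}\lambda_j^x\,\mathrm dx=\lambda$. In general, equality in the Cauchy--Schwarz inequality above requires $v$ to be an eigenvector of $Z^*Z$. If $v$ is not an eigenvector of $YY^*$, this fails for all $x<1$, and $S_0>\lambda$.

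(c) The operator $Q^{1/2}JJ^\dagger Q^{1/2}$ is $\FF$-linear and self-adjoint. By Remark \ref{continuity} it is continuous in $\eps$. So its top eigenvalue stays simple near $\eps=2/S_0$.

(d) Here $Y\Sigma Y^*=I$. For $a$ as displayed, $Z=\diag(e^{\psi/2},e^{-\psi/2})$. The nonzero Hessian eigenvalues are $1$ for the diagonal entries of $E$, and $\int e^{2\psi}$ and $\int e^{-2\psi}$ for the $(2,1)$ and $(1,2)$ entries. The flat connection has $\psi=\psi_0(1-x)$, which gives the interval.

Minimize $\int(\psi')^2$ with the given end values, subject to $\int e^{\pm2\psi}\leq2/\eps$. This problem is convex and coercive on $H^1$, and it is strictly feasible since $\eps<2$. So there is a minimizer, with Lagrange multipliers $\mu_\pm\geq0$, each of which vanishes unless its constraint is an equality. The Euler--Lagrange equation is the displayed one. Then $a$ is stable, $\eps\Hess F(a)b=2b$, and $\omega=\psi''\diag(1,-1)=[b^*,b]$.
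\end{proof}

In (d), the functions $f_1=\psi'$, $f_2=b_{21}+b_{12}$ and $f_3=b_{21}-b_{12}$ satisfy $f_1'=f_2f_3$, $f_2'=f_3f_1$ and $f_3'=f_1f_2$. These are Euler's equations for a top, in the form that gives the Nahm data of monopoles of charge two.

\section{The interaction of weight decay and the step size}\label{s5}

We now fix $N$ and study the iteration
\begin{equation}\label{gd}
W^{k+1}=(1-\delta)W^k-\eta\nabla F(W^k)+\sigma\xi^k.
\end{equation}
The $\xi^k$ are independent and uniform in the unit ball of $\mW$. The size $\sigma=\sigma(\delta)>0$ satisfies $\sigma/\delta\to0$ and $\delta\log\sigma\to0$ as $\delta\to0$. For example, $\sigma=\delta^2$ and $\sigma=e^{-1/\sqrt\delta}$ are allowed. The only role of the noise is to keep the iterates from staying near an unstable point.

\begin{thm}\label{training}
Assume (M) and let $\eta$ be admissible. Suppose that gradient descent from $W^0$ with $\delta=\sigma=0$ converges to a stable point of $\mW_Y$. For the iteration \eqref{gd} put
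$$B^k=\frac\eta{\sqrt2}\nabla F(W^k),\qquad I_t=\{k\mid t\leq\delta k<t+1\}.$$
There are $C,c>0$ such that, for each $T$, the following holds with probability tending to one as $\delta\to0$. There is $W^\infty\in\mO_N(\eta)$ such that for $t=1,\dots,T$,
$$\max_{k\in I_t}|W^k-W^\infty|+\Big|\Omega(W^\infty)-\sum_{k\in I_t}\Omega(B^k)\Big|+\sum_{k\in I_t}\big|(\eta\Hess F(W^\infty)-2)B^k\big|^2\leq Ce^{-ct}.$$
\end{thm}

Write $H=\eta\Hess F$ and $s=\eta S$. Let $K\subset\mW_Y$ be the stable set, let $y^\circ\in K$ be the limit in the hypothesis, and let $K_i=\{y\in K\mid|y|\leq|y^\circ|+i\}$. Near the compact set $K_2$ we write $W=y+w$, where $y$ is the nearest point of $\mW_Y$ and $w$ is normal. Let $\Pi$ be the projection onto the tangent space at $y$. Constants are uniform near $K_2$, and $H$ means $H(y)$ unless another point is shown.

\begin{lem}\label{step}
There are $d_0,C_0>0$ and, for $z\in K_2$, functions $L_z(W)=|y-z|^2+O(|w|^2)$ which are comparable to $|W-z|^2$ on a ball of fixed radius about $z$, with the following property. If $d=|W-z|\leq d_0$, $\sigma\leq\delta\leq d_0$, and $W^+$ is the next iterate, then $W$ and $W^+$ lie in that ball, and
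\begin{multline*}
L_z(W^+)-L_z(W)\leq-\big(2-s(z)-C_0d^2\big)|w|^2-|(2-H)w|^2\\
-2\delta\la\Pi y,y-z\ra+C_0(\delta|w|+\delta^2+\sigma).
\end{multline*}
\end{lem}

\begin{proof}
Note that $|w|\leq d$ and $|y-z|\leq2d$. Let $\mathcal E$ stand for any quantity that is $O(d^2|w|^2+\delta|w|+\delta^2+\sigma)$. Define $\Gamma\in\mW$ by $\la\Gamma,v\ra=\frac\eta2D^3F(y)[w,w,v]$. Then
$$W^+=y+(I-H)w-\Gamma-\delta y+O(|w|^3+\delta|w|+\sigma).$$
The vector $(I-H)w$ is normal. So the nearest point map sends $y+(I-H)w$ to $y$, and its derivative there is $\Pi+O(|w|)$. Therefore
\begin{align}
y^+&=y-\Pi(\Gamma+\delta y)+O(|w|^3+\delta|w|+\delta^2+\sigma),\label{yplus}\\
w^+&=(I-H)w-(I-\Pi)\Gamma+O(|w|^3+\delta).\label{wplus}
\end{align}
Since $\Pi(y-z)=y-z+O(d^2)$, Taylor's formula gives $2\la\Gamma,\Pi(y-z)\ra=\la w,(H-H(z))w\ra+\mathcal E$. Using $H(z)\leq s(z)$ and \eqref{yplus}, we get
\begin{equation}\label{d1}
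|y^+-z|^2-|y-z|^2\leq\la w,(2-H)w\ra-(2-s(z))|w|^2-2\delta\la\Pi y,y-z\ra+\mathcal E.
\end{equation}

Choose $R>0$ with $RH\geq\frac52$ on the normal spaces, and put $\Theta=\frac12+R(2-H)$. Close to $K_2$ we have $\Theta\geq\frac14$. Define
$$q_2=\la w,\Theta w\ra,\qquad q_3=-2\la\Theta(I-H)w,\Gamma\ra,\qquad L_z=|y-z|^2+q_2+\tfrac12q_3.$$
As $q_3$ is cubic in $w$, $L_z$ is comparable to $|W-z|^2$ on a small ball. For small $d_0$ this ball contains $W$ and $W^+$. By \eqref{yplus} and \eqref{wplus},
\begin{equation}\label{d2}
q_2^+-q_2=-\la w,\Theta H(2-H)w\ra+q_3+\mathcal E.
\end{equation}
Since $w^+=-w+(2-H)w+O(|w|^2+\delta)$ and $q_3$ is odd in $w$,
\begin{equation}\label{d3}
\tfrac12(q_3^+-q_3)=-q_3+O\big(|w|^2|(2-H)w|\big)+\mathcal E\leq-q_3+|(2-H)w|^2+\mathcal E.
\end{equation}
Add \eqref{d1}, \eqref{d2} and \eqref{d3}. The cubic terms cancel, and on the normal space
$$(2-H)-\Theta H(2-H)=(2-H)^2(\tfrac12-RH)\leq-2(2-H)^2.$$
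This gives the inequality.
\end{proof}

In what follows, limits are taken along a sequence $\delta\to0$, and indices such as $k_0$ depend on $\delta$. We write $W^k=y_k+w_k$.

\begin{lem}\label{short}
There are $\theta_1,C_1>0$, with $C_1\theta_1\leq1$, such that the following holds for all values of the noise. Suppose $W^{k_0}\to\bar y\in K_1$ and $0<\theta\leq\theta_1$. Then for small $\delta$, with $k$ ranging over $0\leq k-k_0\leq\theta/\delta$,
$$\max_k|W^k-\bar y|\leq C_1\theta,\qquad\sum_k|w_k|^2\leq C_1\theta,\qquad\sum_k|(2-H(y_k))w_k|^2\leq C_1\theta^2.$$
\end{lem}

\begin{proof}
Move from $\bar y$ along the ray toward a fixed strictly stable point. By convexity, for small $\theta_1$ we find $z\in K_2$ with $s(z)\leq2-\theta$ and $|z-\bar y|\leq C\theta$. Put $L_k=L_z(W^k)$, so that $L_{k_0}\leq C\theta^2$ for small $\delta$. As long as $|W^k-z|\leq d_0$ and $C_0|W^k-z|^2\leq\theta/2$, Lemma \ref{step} gives
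$$L_{k+1}-L_k+\frac\theta2|w_k|^2+|(2-H(y_k))w_k|^2\leq C\delta\sqrt{L_k}+o(\delta)\leq\frac{C\delta}\theta(L_k+\theta^2).$$
So $L_k+\theta^2$ grows by at most a factor $1+C\delta/\theta$ per step, and stays below $C'\theta^2$ for $\theta/\delta+1$ steps. If $\theta_1$ is small, the two conditions therefore persist by induction. This proves the first bound. Summing the inequality proves the other two.
\end{proof}

Put $\ell=\lceil(\delta^{-1}|\log\sigma|)^{1/2}\rceil$. Then $\delta\ell\to0$ and $\ell/|\log\sigma|\to\infty$. The next lemma uses the coupling argument of \cite{J}.

\begin{lem}\label{escape}
There are open balls $D_1,D_2,\dots$ in $\mW$ covering $\mW_Y\setminus K$, and integers $i(\delta)\to\infty$, such that the following event has probability tending to one. For no $i\leq i(\delta)$ and no $k\leq\delta^{-2}$ do $W^{k+1},\dots,W^{k+\ell}$ all lie in $D_i$.
\end{lem}

\begin{proof}
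Let $s(y)>2$. On the top eigenspace of $H(y)$, the operator $I-H(y)$ is multiplication by $-\mu$, where $\mu>1$. On the orthogonal complement its norm is at most some $\mu'\in[1,\mu)$. Put $\mu_1=(\mu+\mu')/2>1$.

Take two trajectories with the same noise, lying in a small ball $D$ about $y$. For small $\delta$, their difference $\Delta$ satisfies
$$|\Delta^+-(I-H(y))\Delta|\leq\tfrac14(\mu-\mu')|\Delta|.$$
Split $\Delta=\Delta_1+\Delta_2$ with $\Delta_1$ in the top eigenspace. If $|\Delta_2|\leq|\Delta_1|$, then $|\Delta_2^+|\leq\mu_1|\Delta_1|\leq|\Delta_1^+|$. So this condition persists, and $\Delta_1$ grows geometrically.

Now condition on all the noise except $\xi^k$. The values of $\xi^k$ for which $W^{k+1},\dots,W^{k+\ell}\in D$ meet each line parallel to a fixed top eigenvector in a set of diameter at most $C\sigma^{-1}\mu_1^{-\ell}$. By Fubini, the probability that this happens for some $k\leq\delta^{-2}$ is $O(\delta^{-2}\sigma^{-1}\mu_1^{-\ell})$, which tends to zero. Choose a countable subcover of such balls, and let $i(\delta)$ grow slowly enough.
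\end{proof}

For $y\in K$, let $\mT(y)$ be the cone of tangent vectors $v$ with $D^3F(y)[e,e,v]\leq0$ for all $e\in\ker(H(y)-2)$. Call $v$ \emph{strict} if the inequality is strict for all such $e\neq0$. The initial velocity of a curve in $K$ starting at $y$ lies in $\mT(y)$, because $\la e,He\ra\leq2|e|^2$ on $K$. By convexity, the ray toward a strictly stable point has strict velocity. Adding small multiples of it shows that strict vectors are dense in $\mT(y)$.

\begin{prop}\label{curve}
Take a sequence $\delta\to0$ and values of the noise in the events of Lemma \ref{escape}. Suppose $k_0\geq1$, $\delta k_0$ is bounded, and $W^{k_0}\to y(0)\in K_0$. Along a subsequence, $W^{k_0+\lfloor t/\delta\rfloor}$ converges locally uniformly on $[0,\infty)$ to a Lipschitz curve $y(t)$ in $K_0$. For almost every $t$,
\begin{equation}\label{vi}
\la\dot y+y,v\ra\geq0\quad\text{for all }v\in\mT(y),\qquad\frac{\mathrm d}{\mathrm dt}|y|^2=-2|\dot y|^2.
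\end{equation}
\end{prop}

\begin{proof}
It is enough to work on $[0,\theta_1]$. Indeed, \eqref{vi} then gives $y(\theta_1)\in K_0$, so we can repeat the argument and take a diagonal subsequence.

Fix a rational $t\in(0,\theta_1)$. The indices with $t\leq\delta(k-k_0)\leq t+\sqrt{\delta\ell}$ contain a number of disjoint blocks of $\ell$ consecutive indices, and this number tends to infinity. By Lemma \ref{short}, we can choose one block on which $\sum|w_k|^2\to0$. By \eqref{yplus}, $|y_{k+1}-y_k|\leq C(|w_k|^2+\delta)$. Since $\delta\ell\to0$, along a subsequence all iterates in the block converge to one point $y(t)\in\mW_Y$. This point is stable, since otherwise the block would eventually lie in one of the $D_i$. It lies in $K_1$ because $C_1\theta_1\leq1$.

Take a subsequence that works for all rational $t$. We may now apply Lemma \ref{short} starting from any of these blocks, with arbitrarily small $\theta$. It follows that $y$ extends to a $C_1$-Lipschitz curve in $K_1$, and that the iterates converge to it uniformly on $[0,\theta_1]$. In particular $w_k\to0$ uniformly.

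Let $y$ be differentiable at $t$, and let $v\in\mT(y(t))$ be strict. Take a smooth curve $\gamma$ in $\mW_Y$ through $y(t)$ with velocity $v$, and put $z=\gamma(\tau)$ for small $\tau>0$. We have $s(z)\leq2-c\tau$, by Lemma \ref{sharp}(c) if $s(y(t))=2$ and by continuity otherwise. So $z\in K_2$, $|y(t)-z|<d_0$, and $C_0|y(t)-z|^2<2-s(z)$. These inequalities persist for the iterates belonging to a short interval $[t,t']$. Summing Lemma \ref{step} over them and letting $\delta\to0$ gives
$$|y(t')-z|^2-|y(t)-z|^2\leq-2\int_t^{t'}\la\Pi y,y-z\ra.$$
Letting $t'\downarrow t$ gives $\la\dot y+\Pi y,z-y\ra\geq0$. Dividing by $\tau$ and letting $\tau\to0$ gives $\la\dot y+y,v\ra\geq0$. By density this holds on all of $\mT(y)$. Both $\dot y$ and $-\dot y$ lie in $\mT(y)$, so $\la\dot y+y,\dot y\ra=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{training}]
For fixed $k$, the iterate $W^k$ tends to the $k$th iterate of plain gradient descent as $\delta\to0$, uniformly in the noise. So we can let $k_0\to\infty$ slowly enough that $\delta k_0\to0$ and $W^{k_0}\to y^\circ$. Take any sequence as in Proposition \ref{curve}, pass to the subsequence, and let $y$ be the limit curve.

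Let $\nu_0$ be the norm of the points of $\mO_N(\eta)$. At a time where \eqref{vi} holds, take the ray from $y$ toward $\mO_N(\eta)$. It stays in $K$ for $0\leq\tau\leq1$ by convexity, so $v=D_Ay\in\mT(y)$. The eigenvalues $\mu$ of $D_A$ are bounded uniformly for $y\in K_0$. Hence $e^{2\mu}\geq1+2\mu+c\mu^2$ for a fixed $c>0$, and
$$\nu_0^2=|e^{D_A}y|^2\geq|y|^2+2\la y,v\ra+c|v|^2\geq|y|^2-2|\dot y||v|+c|v|^2\geq|y|^2-\frac{|\dot y|^2}c.$$
By \eqref{vi}, it follows that $0\leq|y|^2-\nu_0^2\leq Ce^{-2ct}$ and $\int_t^{t+1}|\dot y|^2\leq Ce^{-2ct}$. So $y$ has a limit $W^\infty$, and $|y(t)-W^\infty|\leq Ce^{-ct}$. The limit is stable and has norm $\nu_0$, so it lies in $\mO_N(\eta)$ by Theorem \ref{finite}. This bounds the first term in the theorem.

For the second term, apply $\Omega$ to \eqref{gd}. The cross terms between weights and gradient vanish by Lemma \ref{backprop}, so
$$\Omega(W^{k+1})=(1-\delta)^2\Omega(W^k)+2\Omega(B^k)+O(\sigma).$$
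Summing over $I_t$ and letting $\delta\to0$, we get
$$\sum_{k\in I_t}\Omega(B^k)\to\tfrac12\big(\Omega(y(t+1))-\Omega(y(t))\big)+\int_t^{t+1}\Omega(y)=\Omega(W^\infty)+O(e^{-ct}).$$

For the third term, cover $I_t$ by $O(1/\theta)$ ranges of length $\theta/\delta$ and apply Lemma \ref{short} to each. Since $\theta$ is arbitrary, $\sum_{I_t}|w_k|^2\leq C$ and $\sum_{I_t}|(2-H(y_k))w_k|^2\to0$. Now $\sqrt2B^k=H(y_k)w_k+O(|w_k|^2)$, so
$$|(H(W^\infty)-2)B^k|\leq C|(2-H(y_k))w_k|+C|W^k-W^\infty|\,|w_k|.$$
The upper limit of the third term is therefore at most $Ce^{-2ct}$.

None of the constants depends on the sequence or on $T$. So, after we enlarge $C$, no sequence $\delta\to0$ with noise in the events of Lemma \ref{escape} can violate the estimate of the theorem at every term. Hence the estimate holds on those events for all small $\delta$.
\end{proof}

\end{document}
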